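# Weak Sequential Continuity Cannot Be Dropped from a Halpern-Type Algorithm for Pseudomonotone Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we show that the convergence theorem of Yao, Postolache and Yao fails without weak sequential continuity. For every choice of the constants in their algorithm, we construct a smooth Lipschitz pseudomonotone operator and a nonexpansive operator on the positive cone of $\ell_2$ with the following property. From every starting point, and for all nonsummable anchoring weights, the iterates eventually stay near the anchor and away from the unique common solution. For the variational inequality alone, every prescribed vanishing nonsummable sequence of weights still fails for some operator. In that case, however, weights computed from the iterates restore strong convergence when the method starts at the anchor.

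## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given an operator $f$, the variational inequality asks for $\tilde x\in C$ with
$$\langle f(\tilde x),x-\tilde x\rangle\ge0,\quad\forall x\in C.\tag{1}$$
Its solution set is written $VI(C,f)$. We call $f$ pseudomonotone on a set if, for all $x,y$ in that set,
$$\langle f(y),x-y\rangle\ge0\ \Rightarrow\ \langle f(x),x-y\rangle\ge0.\tag{2}$$

For monotone Lipschitz operators, Korpelevich's extragradient method [2] converges weakly, and Halpern's anchoring [3] makes such methods strongly convergent [4]. For pseudomonotone operators in infinite dimensions, the usual theorems carry one more hypothesis. Ceng, Teboulle and Yao [5] assumed weak-to-norm sequential continuity of $f$. Vuong [6] reduced this to weak sequential continuity; see also [7]. Later works, such as [8], ask only that $\|f(\cdot)\|$ be weakly sequentially lower semicontinuous.

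Yao, Postolache and Yao [1] seek a point of $\Lambda=VI(C,f)\cap Fix(T)$, where $T:C\to C$ is an $L$-Lipschitz pseudocontraction. Fix $\gamma,\mu,\theta\in(0,1)$ and $\tau\in(0,2)$. For $x\in C\setminus VI(C,f)$, let $\beta$ be the largest of $\mu,\mu\gamma,\mu\gamma^2,\dots$ for which $y=P_C[x-\beta f(x)]$ satisfies $\beta\|f(x)-f(y)\|\le\theta\|x-y\|$. Put
$$d=x-y+\beta f(y),\qquad V(x)=P_C\Big[x-\tau(1-\theta)\frac{\|x-y\|^2}{\|d\|^2}\,d\Big].\tag{3}$$
Put $V(x)=x$ on $VI(C,f)$. With an anchor $u\in C$, their Algorithm 1 is
$$x_{n+1}=\alpha_nu+(1-\alpha_n)S_nV(x_n),\qquad S_n=(1-\sigma_n)I+\sigma_nT[(1-\delta_n)I+\delta_nT].\tag{4}$$
Their Theorem 1 asserts that $x_n\to P_\Lambda u$ if $\Lambda\neq\emptyset$, if $f$ is pseudomonotone, Lipschitz and weakly sequentially continuous, and if

- (C1): $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2): $0<\underline\sigma<\sigma_n<\overline\sigma<\delta_n<\overline\delta<1/(\sqrt{1+L^2}+1)$.

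We ask whether the weak continuity is needed. Its role is to exclude sequences along which $f$ tends to zero but whose weak limit is not a solution. Such sequences are easy to produce, but they do not settle the question: the iterates would have to follow one, although the anchor keeps erasing their past. We know of no earlier example in which this happens. We prove three results.

1. For the common problem, once the constants are fixed, a single pair $(f,T)$ makes (4) fail from every starting point and for all nonsummable weights, including adaptive ones (Theorem 1).
2. For $T=I$, every prescribed sequence satisfying (C1) fails for some $f$, from all starting points in a prescribed ball. No weak cluster point is a solution. This holds for a whole class of extragradient steps (Theorem 2).
3. For $T=I$ and $x_0=u$, an explicit adaptive choice of $\alpha_n$ gives strong convergence for every solvable Lipschitz pseudomonotone problem (Theorem 3).

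Thus a nontrivial $T$ is essential in the first result, and the dependence of $f$ on the weights is essential in the second.

## 2. Preliminaries

We use the following notation.

- $\rightharpoonup$ denotes weak convergence, and $\omega_w(x_n)$ is the set of weak cluster points of $\{x_n\}$.
- $t_+=\max\{t,0\}$.
- $g(x)=\tau(2-\tau)(1-\theta)^2\|x-y\|^4/\|d\|^2$ with $y,d$ as in (3), and $g=0$ on $VI(C,f)$.

The projection satisfies $\langle x-P_Cx,q-P_Cx\rangle\le0$ for $q\in C$. We also use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{5}$$
Finally, if $b_{n+1}\le(1-\alpha_n)b_n+\alpha_nc_n$ with $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$, then $\limsup b_n\le\limsup c_n$.

**Lemma 1** (cf. [1]). *Let $f:C\to H$ be $\kappa$-Lipschitz and $x\in C\setminus VI(C,f)$.*

*(i) We have $\beta\ge\min\{\mu,\gamma\theta/\kappa\}$, $d\ne0$ and $\|V(x)-x\|\le2\|f(x)\|$.*

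*(ii) If $q\in C$, $\langle f(x),x-q\rangle\ge0$ and $\langle f(y),y-q\rangle\ge0$, then $\|V(x)-q\|^2\le\|x-q\|^2-g(x)$.*

*(iii) If $\kappa\le\theta$ and $x-\mu f(x)\in C$, then $y=x-\mu f(x)$ and $V(x)=P_C[x-af(x)-af(y)]$, where $\mu\tau(1-\theta)/9\le a\le2$.*

**Proof.** (i) Every step not exceeding $\theta/\kappa$ passes the test. The projection inequality gives $\beta\langle f(x),x-y\rangle\ge\|x-y\|^2>0$. Hence $\|x-y\|\le\|f(x)\|$ and $\langle d,x-y\rangle\ge(1-\theta)\|x-y\|^2$, so $\|V(x)-x\|\le\tau\|x-y\|$.

(ii) We have
$$\begin{aligned}\langle d,x-q\rangle={}&\langle x-\beta f(x)-y,y-q\rangle+\beta\langle f(x),x-q\rangle+\beta\langle f(y),y-q\rangle\\&+\langle x-y-\beta(f(x)-f(y)),x-y\rangle\ \ge\ (1-\theta)\|x-y\|^2.\end{aligned}$$
Now use the nonexpansiveness of $P_C$ in (3) and expand the square.

(iii) Here $\beta=\mu$ and $a=\mu\tau(1-\theta)\|f(x)\|^2/\|f(x)+f(y)\|^2$. The bounds follow from $\|f(y)-f(x)\|\le\|f(x)\|$. □

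**Lemma 2.** *Let $B$ be a bounded linear operator with $B^*=-B$, and let $\psi:H\to[0,\infty)$ be positive on $H\setminus\{0\}$. Then $f(x)=\psi(x)Bx$ is pseudomonotone on $H$. If $y=x-cf(x)$ and $h=a\psi(x)+b\psi(y)$, then*
$$x-af(x)-bf(y)=x-hBx+bc\,\psi(x)\psi(y)B^2x.\tag{6}$$

**Proof.** The operator $B$ is monotone, and positive factors do not affect (2). Identity (6) follows by substitution. □

**Lemma 3** ([13]). *If $C$ is bounded and $f:C\to H$ is continuous and pseudomonotone, then $VI(C,f)\ne\emptyset$.*

**Lemma 4** ([14]). *Let $H$ be separable, $\phi:H\to\mathbb R$ be $\kappa$-Lipschitz, $e:H\to(0,\infty)$ be continuous, and $\kappa'>\kappa$. Then some $\kappa'$-Lipschitz $C^\infty$ function $\tilde\phi$ satisfies $|\tilde\phi-\phi|\le e$.*

## 3. Main Results

Let $\ell_2^+$ be the cone of nonnegative sequences $w=(w_0,w_1,\dots)$ in $\ell_2$, and let $e_k$ be the unit vectors. Put $c_k=15-14\cdot2^{-k}$ and
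$$|w|^2=\sum_{k\ge0}4^{-k}w_k^2,\qquad E(w)=\sum_{k\ge0}\big(c_kw_k^2+2^{-k}w_kw_{k+1}\big).$$
Then $E(w)=\langle w,Dw\rangle$ for a self-adjoint $D$ with $\|D\|\le16$. Also,
$$\sum4^{-k}w_{k+1}^2\le4|w|^2,\qquad\sum4^{-k}w_kw_{k+1}\le2|w|^2.\tag{7}$$

We first construct an operator whose Ishikawa steps decrease $\|w\|^2$ but never decrease $E(w)$. It is a quantitative form of the examples of weak but not strong convergence in [9,10,11]. The idea of linking planar pieces in a chain is due to Baillon [10].

**Proposition 1.** *There are a nonexpansive $T_0:\ell_2^+\to\ell_2^+$ with $Fix(T_0)=\{0\}$ and a constant $c>0$ with the following property. For all $w\in\ell_2^+$ and $\sigma,\delta\in[0,1]$, the point $\hat w=(1-\sigma)w+\sigma T_0[(1-\delta)w+\delta T_0w]$ satisfies*
$$\|\hat w\|^2\le\|w\|^2-c\sigma|w|^2,\qquad E(\hat w)\ge E(w).\tag{8}$$

**Proof.** For $a,b\ge0$, put $p(a,b)=ab/(a+b)$, with $p(0,0)=0$, and $R(a,b)=(p(a,b),\,p(a,b)-a)$. With $t=a/(a+b)$, the Jacobian of $R$ is
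$$\begin{pmatrix}(1-t)^2&t^2\\t^2-2t&t^2\end{pmatrix}.$$
Its entries lie in $[-1,1]$, and its quadratic form at $(h_1,h_2)$ is $((1-t)h_1-th_2)^2$. So $R$ is monotone and 2-Lipschitz.

Let $A_0w$ be the sum of the vectors $2^{-k}R(w_k,w_{k+1})$, the $k$-th being placed in coordinates $k$ and $k+1$. Put $\nu=1/72$ and $Aw=A_0w+\nu(4^{-k}w_k)_k$. Each coordinate of $A_0w$ receives at most two terms, so (7) gives $\|A_0w-A_0v\|^2\le40|w-v|^2$. Hence
$$\|Aw-Av\|\le7|w-v|,\qquad\langle Aw-Av,w-v\rangle\ge\nu|w-v|^2.\tag{9}$$
Let $T_0=I-\varsigma A$ with $\varsigma=10^{-6}$. Since $(Aw)_k\le2w_k$, we have $T_0w\ge w/2$ coordinatewise. By (9) and $A0=0$, the operator $T_0$ is nonexpansive and fixes only $0$.

Write $p_k=p(w_k,w_{k+1})$. Then $0\le p_k\le w_k$ and $w_{k+1}(w_k-p_k)=w_kp_k$. Differentiate $E$ in the direction $-A_0w$. The diagonal part contributes
$$2\sum(c_{k+1}-c_k)2^{-k}w_kp_k=14\sum4^{-k}w_kp_k.$$
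The other part contributes at least $\sum4^{-k}(w_k^2-w_kp_k-2w_kw_{k+1})$. Since $(w_kw_{k+1})^2=w_kp_k\cdot w_{k+1}(w_k+w_{k+1})$, we have
$$2w_kw_{k+1}\le12w_kp_k+\tfrac1{12}w_{k+1}(w_k+w_{k+1}).$$
Together with (7), this gives $-2\langle A_0w,Dw\rangle\ge|w|^2/2$. By (7) again, $\langle(4^{-k}w_k)_k,Dw\rangle\le17|w|^2$. Therefore
$$\langle Aw,Qw\rangle\ge\nu|w|^2\quad\text{for both }Q=I\text{ and }Q=-D.$$

Put $v=w-\delta\varsigma Aw$ and $b=\delta Aw+Av$, so that $\hat w=w-\sigma\varsigma b$. From $v\ge w/2$ we get $|w|\le2|v|$, $\|Aw\|\le14|v|$ and $\|b\|\le21|v|$. For both choices of $Q$,
$$\langle b,Qw\rangle=\delta\langle Aw,Qw\rangle+\langle Av,Qv\rangle+\delta\varsigma\langle Av,QAw\rangle\ge(\nu-1568\varsigma)|v|^2.$$
Consequently,
$$\langle\hat w,Q\hat w\rangle-\langle w,Qw\rangle\le-\sigma\varsigma(2\nu-10192\varsigma)|v|^2\le-\sigma\varsigma\nu|w|^2/4.$$
This proves (8) with $c=\varsigma\nu/4$. □

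**Theorem 1.** *Let $H=\mathbb R\oplus\ell_2$, $C=[0,\infty)\times\ell_2^+$ and $u=(1,0)$. Let $T$ be the nonexpansive operator $T(\xi,w)=(\xi,T_0w)$. Fix $\gamma,\mu,\theta,\underline\sigma\in(0,1)$, $\tau\in(0,2)$ and $\varepsilon>0$.*

*There is a Lipschitz $C^\infty$ operator $f$, pseudomonotone on $H$, such that $\Lambda=\{0\}$ and the following hold for (4), for all $\alpha_n,\delta_n\in[0,1]$ and $\sigma_n\in[\underline\sigma,1]$.*

*(i) If $\sum\alpha_n=\infty$, then $\limsup\|x_n-u\|\le\varepsilon$ for every $x_0\in C$.*

*(ii) If $x_0=u$, then $\|x_n-u\|\le\varepsilon$ for all $n$.*

**Proof.** *Step 1. The operator.* Put
$$K=\frac9{4\tau(1-\theta)},\qquad\Gamma=1+16K,\qquad\rho=\min\Big\{\frac\varepsilon5,\frac1{64\Gamma}\Big\}.$$
Let $\varphi(t)=e^{-1/t}$ for $t>0$ and $\varphi(t)=0$ otherwise. For $x=(\xi,w)$, define
$$Bx=(w_0,-\xi e_0),\qquad\psi(x)=\eta\,\frac{|w|^2+\varphi(\rho^2\xi^2-\|w\|^2)}{(1+\|x\|^2)^2},\qquad f(x)=\psi(x)Bx.$$
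The map $f/\eta$ is smooth and has bounded derivative. Choose $\eta>0$ so small that $f$ is $\theta$-Lipschitz, $4\eta\le\rho$ and $32\eta\le c\underline\sigma$.

We have $0<\psi(x)\le\eta$ for $x\ne0$, so $f$ is pseudomonotone by Lemma 2. The fixed points of $T$ are the points $(\xi,0)$. If $\xi>0$, then $\langle f(\xi,0),(0,e_0)\rangle<0$. Hence $\Lambda=\{0\}$.

For $x\in C$, write $V(x)=(\xi',w')$ and $z=S_nV(x)=(\xi',w'')$.

*Step 2. If $\|w\|\ge\rho\xi$, then*
$$\|w''\|^2+|\xi'-\xi|\le\|w\|^2.\tag{10}$$
Here the term with $\varphi$ vanishes. By Lemma 1(i),
$$\Delta:=\|V(x)-x\|\le2\eta|w|^2\|x\|/(1+\|x\|^2)^2.$$
Thus $\Delta\le|w|/2$, and both $\Delta$ and $\Delta\|x\|$ are at most $2\eta|w|^2$. It follows that $|w'|\ge|w|/2$ and $\|w'\|^2\le\|w\|^2+6\eta|w|^2$. By (8), $\|w''\|^2\le\|w\|^2-2\eta|w|^2$, which gives (10).

*Step 3. A quantity that does not decrease.* Put
$$F(x)=\big(\xi^2+\Gamma E(w)\big)^{1/2},\qquad\Omega=\{x\in C:\|w\|\le2\rho F(x)\}.$$
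On $\Omega$ we have $\Gamma E(w)\le64\Gamma\rho^2F(x)^2\le\rho F(x)^2$. Therefore
$$\xi\ge(1-\rho)F(x),\qquad\|w\|\le3\rho\xi\qquad(x\in\Omega).\tag{11}$$
We claim that $x\in\Omega$ implies $\xi'\le\xi$, $F(z)\ge F(x)$ and $z\in\Omega$.

This is clear for $x=0$. Otherwise $\xi>0$ and $w_0\le\xi$, so $f(x)\ne0$ and $x-\mu f(x)\in C$. In particular, $x\notin VI(C,f)$. By Lemma 1(iii) and (6), $V(x)$ is the projection of $x-hBx+\chi B^2x$, where
$$h=a(\psi(x)+\psi(y))\le\rho,\qquad\chi=a\mu\psi(x)\psi(y)\le\frac{\mu h^2}{4a}\le Kh^2\le\frac h2.$$
That point already lies in $C$. Hence only two coordinates change:
$$\xi'=(1-\chi)\xi-hw_0\le\xi,\qquad w_0'=(1-\chi)w_0+h\xi.$$
In particular, $h\xi/2\le w_0'-w_0\le h\xi$. Moreover,
$$\xi'^2+w_0'^2\ge(1-2\chi)(\xi^2+w_0^2)\ge\xi^2+w_0^2-4Kh^2\xi^2\ge\xi^2+w_0^2-16K(w_0'^2-w_0^2).$$
So $\xi^2-\xi'^2\le\Gamma(w_0'^2-w_0^2)\le\Gamma(E(w')-E(w))$. With (8), this gives $F(z)\ge F(x)$.

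If $\|w\|<\rho\xi$, then $\|w''\|\le\|w'\|\le2\rho\xi$. Otherwise $\|w''\|\le\|w\|$ by (10). In both cases $\|w''\|\le2\rho F(x)\le2\rho F(z)$, which proves the claim.

*Step 4. The anchor.* Let $x_n=(\xi_n,w^n)\in\Omega$ and $z=S_nV(x_n)$. Then
$$F(x_{n+1})^2=\alpha_n^2+2\alpha_n(1-\alpha_n)\xi'+(1-\alpha_n)^2F(z)^2.$$
Applying (11) to $z$, we get $F(x_{n+1})\ge(1-\alpha_n)F(z)+\alpha_n(1-\rho)$. As $w^{n+1}=(1-\alpha_n)w''$, it follows that $x_{n+1}\in\Omega$. Also,
$$F(x_{n+1})\ge(1-\alpha_n)F(x_n)+\alpha_n(1-\rho),\qquad\xi_{n+1}\le(1-\alpha_n)\xi_n+\alpha_n.\tag{12}$$
If $x_0=u$, then (11) and (12) give $(1-\rho)^2\le\xi_n\le1$ and $\|w^n\|\le3\rho$. Hence $\|x_n-u\|\le5\rho$, which is (ii).

If $\sum\alpha_n=\infty$, the same bounds hold in the limit, provided that some iterate lies in $\Omega$. Suppose that none does. Then $\|w^n\|\ge\rho\xi_n$ for all $n$, and (10) gives
$$|1-\xi_{n+1}|+\|w^{n+1}\|^2\le(1-\alpha_n)\big(|1-\xi_n|+\|w^n\|^2\big).$$
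Thus $\xi_n\to1$ and $w^n\to0$, contradicting $\|w^n\|\ge\rho\xi_n$. This proves (i). □

**Remark 1.** The operator $f$ does not depend on $\{\alpha_n\}$, so no rule for selecting the weights can help. Weak sequential continuity is the only hypothesis of [1] on the operators that fails: $(1,\rho e_k)\rightharpoonup u$, while $f(1,\rho e_k)\to0\ne f(u)$.

We now take $T=I$ and $C=H$, and consider all iterations of the form
$$y_n=x_n-c_nf(x_n),\quad z_n=x_n-a_nf(x_n)-b_nf(y_n),\quad x_{n+1}=\alpha_nu+(1-\alpha_n)z_n.\tag{13}$$
The coefficients may be chosen in any way subject to
$$a_n,b_n\ge0,\qquad1/K\le a_n+b_n\le K,\qquad0\le c_n\le K.\tag{14}$$

**Theorem 2.** *Let $H$ be separable and infinite-dimensional, $u\ne0$, $K\ge1$ and $R,\varepsilon>0$. Let $0\le\underline\alpha_n\le\overline\alpha_n<1$, with $\sum\underline\alpha_n=\infty$ and $\overline\alpha_n\to0$.*

*There is a pseudomonotone, $\varepsilon$-Lipschitz, $C^\infty$ operator $f:H\to H$ with $VI(H,f)=\{0\}$ and the following property. Every sequence satisfying (13), (14), $\underline\alpha_n\le\alpha_n\le\overline\alpha_n$ and $\|x_0-u\|\le R$ is bounded, and*
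$$\liminf\|x_n-u\|\le\varepsilon\|u\|,\qquad\|v\|\ge\|u\|/4\quad\forall v\in\omega_w(x_n).$$

The proof produces a cycle. A unitary group carries a copy of $u$ to a region where $f$ is very small. While the copy waits there, the anchor replaces it with a new one. When the old copy has faded, the motion resumes.

**Proof.** *Step 1. A unitary group.* After an isometry and a dilation, we may take $H=L^2([0,1];\mathbb C)\oplus\mathbb C^2$, viewed as a real space, and $u=(1,1,1)$. Let
$$B(\phi,\zeta_1,\zeta_2)=-\mathrm i\,(\omega\phi(\omega),\zeta_1/2,\zeta_2),\quad U_r=e^{-rB},\quad u_r=U_ru,\quad v_r=U_r(1,0,0).$$
The operator $B$ is skew and injective, and $\|B\|=1$. The curve $u_r$ and its first two derivatives have norm at most $\sqrt3<2$. The vectors $v_r$ have norm one, and $v_r\rightharpoonup0$ as $r\to\infty$ by the Riemann–Lebesgue lemma. Moreover,
$$\langle u_s,v_r\rangle=\langle v_s,v_r\rangle=\frac{\sin(r-s)}{r-s}.\tag{15}$$
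For $0<\rho\le1$ and $|t|\ge\rho$, we have $1-(\sin t)/t\ge\rho^2/8$. Thus $|r-s|\ge\rho$ implies $\|v_r-v_s\|\ge\rho/2$.

*Step 2. The operator.* Put
$$\rho=\min\{10^{-3},\varepsilon/9\},\quad m=\rho^2,\quad\zeta=\rho^5,\quad W=2/\zeta,\quad r_k=2W+k\rho.$$
Choose $N_{-1}\ge1$ with $R\prod_{n<N_{-1}}(1-\underline\alpha_n)\le\zeta/4$. Then choose $\eta>0$ with
$$3\eta\le\varepsilon,\qquad48K^3W\eta\le\zeta,\qquad8KN_{-1}\eta\le\zeta,$$
and put $\bar h=2K\eta\le\rho/2$. Starting from $\ell_0=\zeta$, choose successively, for $k\ge0$:

- an integer $P_k\ge16Kr_k/(\eta\ell_k)$;
- $N_k>N_{k-1}$ such that $\overline\alpha_n\le m/(P_k+1)$ for all $n\ge N_k$;
- $J_k>N_k$ such that $\prod_{N_k\le n<J_k}(1-\underline\alpha_n)\le m/2$;
- $\ell_{k+1}=\min\{\ell_k/2,1/J_k\}$.

Let $\ell(r)=\ell_0$ on $[W,r_0)$ and $\ell(r)=\ell_k$ on $[r_k,r_{k+1})$. Define $M(x)=\sup_{r\ge W}\langle x,v_r\rangle$ and
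$$\lambda(x)=\min\Big\{1,\ \frac\zeta{2N_0}+(\|x-u\|-\zeta)_+,\ \inf_{r\ge W}\big[\ell(r)+\max\{m,M(x)\}-\langle x,v_r\rangle\big]\Big\}.\tag{16}$$
This function is 2-Lipschitz. It is positive, because the bracket is always at least $\ell(r)$, and is at least $m/2$ for large $r$.

Lemma 4, applied to $3\lambda/4$, gives a 2-Lipschitz $C^\infty$ function $\tilde\lambda$ with $\lambda/2\le\tilde\lambda\le\lambda$. Set
$$\psi(x)=\eta\tilde\lambda(x)(1+\|x\|^2)^{-1/2},\qquad f(x)=\psi(x)Bx.$$
Both $\psi$ and $f$ are $3\eta$-Lipschitz, and $\|f(x)\|\le\eta\lambda(x)$. By Lemma 2, $f$ is pseudomonotone. Its only zero is $0$.

*Step 3. One iteration.* Put $h_n=a_n\psi(x_n)+b_n\psi(y_n)$. If $\|x_n\|\le3$, then $|\psi(y_n)-\psi(x_n)|\le9K\eta\,\psi(x_n)\le\psi(x_n)/2$ and $\psi(x_n)\ge\eta\lambda(x_n)/8$. In particular, $c_n\psi(x_n)\le2K^2h_n$. By (6) and Taylor's formula,
$$\frac{\eta\lambda(x_n)}{16K}\le h_n\le\bar h\lambda(x_n),\qquad\|z_n-U_{h_n}x_n\|\le8K^2h_n^2\qquad(\|x_n\|\le3).\tag{17}$$

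Define
$$G=\{x:\ M(x)\le m\text{ and }\|x-u_s\|\le\rho/16\text{ for some }s\in[0,4\rho]\}.$$
By (15), $G$ contains the closed ball of radius $2\zeta$ about $u$.

For every $n$ we have $\|z_n-x_n\|\le\bar h\lambda(x_n)$. Hence $\|x_{N_{-1}}-u\|\le\zeta/4+N_{-1}\bar h\le\zeta/2$. While $\|x_n-u\|\le\zeta$, each step increases this distance by at most $\zeta/(2N_0)$. Therefore $x_{N_0}\in G$.

*Step 4. The iterates return to $G$.* Let $x_{n_0}\in G$ with $n_0\ge N_0$, and take $s$ from the definition of $G$. Choose $k$ with $N_k\le n_0<N_{k+1}$. For $n\ge n_0$, put
$$t_n=\prod_{j=n_0}^{n-1}(1-\alpha_j),\qquad s_n=s+\sum_{j=n_0}^{n-1}h_j.$$
Let $j_1$ be the first index with $t_{j_1}\le1-m$, let $j_2=j_1+P_k$, and let $j_3$ be the first index with $t_{j_3}\le m/2$. Our choices give
$$t_{j_2}\ge1-2m,\qquad t_{j_3}\ge m/4,\qquad j_2<j_3\le J_{k+1}.$$

Iterating (13), we obtain
$$x_n=t_nU_{s_n-s}x_{n_0}+\sum_{j=n_0}^{n-1}\Big(\frac{t_n}{t_{j+1}}-\frac{t_n}{t_j}\Big)u_{s_n-s_{j+1}}+\mathcal E_n,\qquad\|\mathcal E_n\|\le\sum_{j=n_0}^{n-1}\|z_j-U_{h_j}x_j\|.\tag{18}$$
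The coefficients in the sum are nonnegative and add up to $1-t_n$. Let $q_n$ be the part of the sum with $j\ge j_2$. Then
$$x_n=t_n(u_{s_n}+p_n)+q_n+\mathcal E_n,\qquad\|p_n\|\le\rho/16+2(1/t_{j_2}-1)\le\rho/8.\tag{19}$$

Let $n_1$ be the first index after $n_0$ for which $x_{n_1}\in G$ or $n_1=j_3$. We prove the following statements by induction.

- $(A_n)$, for $n_0\le n\le n_1$: $\|\mathcal E_n\|\le\zeta$, and $s_n-s_{j_2}\le4\rho$ if $n\ge j_2$.
- $(B_n)$, for $n_0\le n<n_1$: (a) if $i\ge0$ and $s_n\ge r_{i+1}$, then $\lambda(x_n)\le\ell_i$; (b) if $n\ge j_1$ and $s_n<r_k$, then $\lambda(x_n)\ge\ell_k$.

By (18), $(A_n)$ implies $\|x_n\|\le3$, and hence (17).

*The statements for indices below $n$ imply $(A_n)$.* The steps with $s_j<r_1$ have total length at most $2W+2\rho$, and each is at most $\bar h$. Those with $r_{i+1}\le s_j<r_{i+2}$ have total length at most $2\rho$, and each is at most $\bar h\ell_i$. So $\sum h_j^2\le3W\bar h$, and $\|\mathcal E_n\|\le48K^3W\eta\le\zeta$.

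By (a),
$$s_n\le r_{k+3}+\bar h+J_{k+1}\bar h\ell_{k+2}\le r_{k+4}.$$
If $n\ge j_2$, then $s_{j_2}\ge r_k$. Indeed, otherwise (b) would apply to the $P_k$ steps with $j_1\le j<j_2$, and their total length would be at least $r_k$. This proves $(A_n)$.

*Consequences of $(A_n)$.* The vector $q_n$ involves only points $u_\sigma$ with $\sigma\in[0,4\rho]$. By (15),
$$|\langle q_n+\mathcal E_n,v_r\rangle|\le2\zeta\qquad(r\ge W).\tag{20}$$

Suppose that $t_n\le2m$. Then $q_n$ is $1-t_n/t_{j_2}$ times a convex combination of such points, and $t_n/t_{j_2}\le3m$. Let $\bar s\in[0,4\rho]$ be the corresponding mean of their parameters. By Taylor's formula, the convex combination is within $(4\rho)^2$ of $u_{\bar s}$. Hence
$$t_n\le2m\ \Rightarrow\ \|x_n-u_{\bar s}\|\le4m+6m+16m+\zeta\le\rho/16.\tag{21}$$

Next let $s_n,r\ge W$ and $|r-s_n|\ge\rho$. Put $\Delta=\|v_{s_n}-v_r\|\ge\rho/2$. By (15), (19) and (20),
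$$\langle x_n,v_{s_n}-v_r\rangle\ge t_n\Big(\frac{\Delta^2}2-\frac{\rho\Delta}8\Big)-4\zeta\ge\frac{\rho^4}{64}-4\zeta\ge\zeta.\tag{22}$$

Finally, let $n\ge j_1$, $s_n<W$ and $r\ge2W$. By (15), (18) and $M(x_{n_0})\le m$,
$$\langle x_n,v_r\rangle\le(1-m)m+2\zeta\le m-\zeta.\tag{23}$$

*$(A_n)$ implies $(B_n)$.* The statement is vacuous for $n=n_0$, so we may assume that $x_n\notin G$.

For (a), we first check that $M(x_n)>m$. If $t_n\le2m$, this follows from (21) and $x_n\notin G$. Otherwise $\langle x_n,v_{s_n}\rangle\ge2m(1-\rho/8)-2\zeta>m$. The supremum $M(x_n)$ is therefore attained at some $r$, and (22) gives $r>s_n-\rho\ge r_i$. Thus $\lambda(x_n)\le\ell(r)\le\ell_i$.

For (b), the first two entries of (16) are at least $\zeta\ge\ell_k$, because $x_n\notin G$. If $r<r_{k+1}$, the bracket in (16) is at least $\ell(r)\ge\ell_k$. If $r\ge r_{k+1}$, it is at least $\zeta$, by (22) when $s_n\ge W$ and by (23) otherwise. The induction is complete.

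If $n_1=j_3$, then (19) and (20) give $M(x_{n_1})\le\frac m2(1+\rho/8)+2\zeta\le m$. Together with (21), this shows that $x_{n_1}\in G$ in every case.

*Step 5. Conclusion.* The iterates visit $G$ infinitely often, and $G$ lies within $9\rho\le\varepsilon$ of $u$. Every $n\ge N_0$ belongs to one of the intervals treated in Step 4. By (19) and $(A_n)$,
$$\|x_n-t_nu_{s_n}-(1-t_n)u\|\le\rho/8+8\rho+6m+\zeta\le9\rho.$$
In particular, $\{x_n\}$ is bounded.

Put $\vartheta=e^{\mathrm is/2}$. The $\mathbb C^2$ component of $tu_s+(1-t)u$ is $(\zeta_1,\zeta_2)=(t\vartheta+1-t,\ t\vartheta^2+1-t)$. Since $(1+\vartheta)\zeta_1-\zeta_2=\vartheta$, its norm is at least $1/\sqrt5$. So for $n\ge N_0$, the $\mathbb C^2$ component of $x_n$ has norm at least
$$1/\sqrt5-9\rho>\sqrt3/4=\|u\|/4.$$
As $\mathbb C^2$ is finite-dimensional, this bound passes to weak limits. □

We now show that, for $T=I$, it suffices to change the weights.

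---

**Algorithm 1: Adaptive weights for the variational inequality.**

Step 1. Set $x_0=u\in C$ and $n=0$.

Step 2. Compute $z_n=V(x_n)$ and $r_n=\big(\sum_{k=0}^ng(x_k)\big)^{1/2}$.

Step 3. Put $\alpha_n=0$ if $\|z_n-u\|\le r_n$, and $\alpha_n=1-r_n/\|z_n-u\|$ otherwise.

Step 4. Set $x_{n+1}=\alpha_nu+(1-\alpha_n)z_n$, increase $n$ by one, and go to Step 2.

---

**Theorem 3.** *Let $f:C\to H$ be Lipschitz and pseudomonotone on $C$, with $VI(C,f)\ne\emptyset$. Then the sequence generated by Algorithm 1 converges strongly to $x^*=P_{VI(C,f)}u$.*

**Proof.** The set $VI(C,f)$ is closed and convex by Minty's lemma. Translate so that $u=0$.

*Step 1. The radii are bounded.* If $\alpha_n>0$, then $(1-\alpha_n)\|z_n\|^2\ge r_n^2$. By (5), for every $q\in H$,
$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|z_n-q\|^2+\alpha_n(\|q\|^2-r_n^2).\tag{24}$$
Lemma 1(ii) applies to $q=x^*$. By induction, both $\|z_n-x^*\|^2$ and $\|x_{n+1}-x^*\|^2$ are at most $\|x^*\|^2-r_n^2$. Hence $r_n\uparrow r\le\|x^*\|$, and it suffices to prove equality.

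Suppose that $r<\|x^*\|$. Since $\|x_n\|\le r$, no iterate is a solution. Let $\beta_n,y_n,d_n$ be the quantities in (3) at $x_n$. The sequence $\{d_n\}$ is bounded and $g(x_n)\to0$, so $\|x_n-y_n\|\to0$. Since $\inf\beta_n>0$, a strong limit of $\{x_n\}$ would be a solution of norm at most $r$. We obtain a contradiction by showing that $\{x_n\}$ is Cauchy.

*Step 2. An auxiliary problem.* Write $C_s=\{x\in C:\|x\|\le s\}$, and fix $r<s'<s<\|x^*\|$. By Lemma 3, there is $q\in VI(C_s,f)$. As $q\notin VI(C,f)$, some $w\in C$ satisfies $\langle f(q),w-q\rangle<0$.

Choose $t\in(0,1)$ with $s'+t\|w\|\le s$. For $x\in C_{s'}$ we have $(1-t)x+tw\in C_s$, and therefore
$$\langle f(q),x-q\rangle\ge\frac t{1-t}\langle f(q),q-w\rangle>0.$$
By continuity, there is $\nu>0$ such that $\langle f(q'),x-q'\rangle\ge0$ for all $x\in C_{s'}$ and all $q'\in C$ with $\|q'-q\|\le\nu$.

From some index on, $x_n,y_n\in C_{s'}$. Then (2), Lemma 1(ii) and (24) give, for all these $q'$,
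$$\|x_{n+1}-q'\|^2\le(1-\alpha_n)\|x_n-q'\|^2+\alpha_n(\|q'\|^2-r_n^2).\tag{25}$$

*Step 3. The Cauchy property.*

Case 1: $\sum\alpha_n=\infty$. By (25), $\limsup\|x_n-q\|^2\le s^2-r^2$. Hence $\limsup_{m,n}\|x_m-x_n\|\le2\sqrt{s^2-r^2}$. Now let $s\downarrow r$.

Case 2: $\sum\alpha_n<\infty$. By (25), $\|x_n-q\|$ converges. Fix $t\in(0,1)$ with $2st\le\nu$. For large $n$ and $m>n$, iterate (25) from $n$ to $m$ with the fixed point $q'=(1-t)q+tx_n$. Expanding by (5), we get
$$t\|x_m-x_n\|^2\le(1-t)\big(\|x_n-q\|^2-\|x_m-q\|^2\big)+s^2\sum_{k\ge n}\alpha_k.$$
The right side tends to zero. □

**Remark 2.** Algorithm 1 uses the same evaluations and projections onto $C$ as (4) with $T=I$, and stores one more scalar. Its weights need not satisfy (C1). Adaptive Halpern weights were studied for nonexpansive operators, with a different rule, by He, Xu, Dong and Mei [12]. Increasing lower bounds for $\|x^*-u\|$ also underlie Haugazeau's method; see [17].

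## 4. Applications

A nonexpansive operator is both pseudocontractive and strictly pseudocontractive. We therefore have the following consequence.

**Corollary 1.** *For every admissible choice of the parameters, Theorems 1 and 2 and Corollary 1 of [1] become false if weak sequential continuity is omitted.*

**Proof.** For the two theorems, apply Theorem 1 with $\varepsilon<1$. For the corollary, apply Theorem 2 with
$$\underline\alpha_n=\overline\alpha_n=\alpha_n,\qquad\varepsilon\le\theta,\qquad K=\max\{4,\ 9/(2\mu\tau(1-\theta))\}.$$
By Lemma 1(iii), the iteration has the form (13)–(14). If $x_0=u$, Steps 3 and 5 of the proof show that no iterate is zero. So the stopping test in Algorithm 2 of [1] is never met. □

When $C=H$, the methods of Korpelevich [2], Tseng [15] and Censor, Gibali and Reich [16] all reduce to $z_n=x_n-c_nf(y_n)$. Theorem 2 thus gives the following.

**Corollary 2.** *Let $H$ be separable and infinite-dimensional, $u\ne0$, $K\ge1$, and let $\{\alpha_n\}\subset(0,1)$ satisfy (C1). There is a smooth pseudomonotone operator, with arbitrarily small Lipschitz constant and a unique zero, on which the Halpern versions of all three methods fail. With $C=H$, $x_0=u$ and any step sizes in $[1/K,K]$, no subsequence converges weakly to that zero.*

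**Remark 3.** Theorem 1(ii) allows $\alpha_n\equiv0$. Hence, without weak sequential continuity, the unanchored version of (4) can also fail to have a weak cluster point in $\Lambda$.

**Remark 4.** In [1, Remark 8], iteration (4) is preferred to shrinking projection methods because its steps are cheaper. Those methods [18] project one point onto decreasing closed convex sets containing $\Lambda$, so their iterates are automatically Cauchy. Theorem 1 shows that (4) cannot do without an additional hypothesis on $f$, whatever the weights.
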